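# The round complexity of fitting unnormalized models by sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for learning an unnormalized model alternate between drawing samples from the current model and refitting it against the data. Monte Carlo maximum likelihood, noise contrastive estimation with the model as its own noise, and self-play fine-tuning all work this way. Samples within a round can be drawn in parallel, but the rounds are sequential, and each requires a new sampler.

We determine how many rounds are needed for log-linear models in high dimension. If the features have Euclidean norm at most $1$ and the parameter has norm at most $R$, then with polynomially many samples, $\Theta(R^{2/3})$ rounds are necessary and sufficient. More generally, consider an $\ell_p$ constraint with $1<p\le\infty$ and $n$ samples per round, where $\mathrm{poly}(R)\le n\le \exp(R^{0.99})$. The answer is then $\Theta((\rho\log\rho)^{\alpha})$, where $\rho=R/\log n$ and $\alpha=\max\{2/3,\,p/(p+1)\}$. The lower bound is information-theoretic, and covers algorithms that sample many models per round and evaluate the unnormalized density. Up to a logarithmic factor, it extends to $p=1$ and to algorithms that sample from models of unbounded norm.

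## 1 Introduction

A log-linear model has the form $P_\theta(x)\propto w(x)\exp\langle\theta,\phi(x)\rangle$, for a base measure $w$ and a feature map $\phi$. Its partition function is usually intractable, so it is commonly fitted by comparing the data with samples from the model. Monte Carlo maximum likelihood estimates the likelihood by importance sampling from the current model, moves the parameter, and samples again (Geyer and Thompson, 1992; Hummel et al., 2012). The same loop appears in noise contrastive estimation (NCE) when the last model serves as the noise (Gutmann and Hyvärinen, 2012; Goodfellow, 2014). It also appears in sample-based maximum entropy inverse reinforcement learning (Finn et al., 2016) and in self-play fine-tuning (Chen et al., 2024).

The loop is repeated because a batch of samples only describes nearby models: importance sampling typically needs a sample size exponential in the KL divergence (Chatterjee and Diaconis, 2018). Each repetition means running a new Markov chain, solving a new planning problem, or deploying a new generator. It is therefore natural to ask how many rounds are unavoidable.

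Existing results leave room for a very small number. Partition functions can be estimated in a single round of sampling (Harris et al., 2026; Guo et al., 2026). The exact self-play update, which is free of sampling error, contracts the KL divergence geometrically (Li et al., 2026). On the other side, Foster et al. (2025) prove lower bounds on sampler calls for learning from rewards, in a setting with no data from the target. To our knowledge, no lower bound on rounds was known for general algorithms that do have such data.

We find the optimal number of rounds up to constant factors, as a function of the parameter norm $R$ and the batch size. With polynomial batches it is $\Theta(R^{2/3})$ in the Euclidean case. It is $\Theta(R)$ when the parameters are bounded in $\ell_\infty$ and the features in $\ell_1$, as with normalized count features.

The closest earlier work concerns convex optimization with an oracle that minimizes over a ball of radius $r$. Carmon et al. (2020) show that $\widetilde O((R/r)^{2/3})$ calls suffice and $\Omega((R/r)^{2/3})$ are necessary. Adil et al. (2024) and Contreras et al. (2024) treat other norms. Carmon et al. (2021) implement such an oracle for a softmax by importance sampling. The exponent in our upper bound comes from this line of work, and our iteration adapts the damped scheme of Carmon et al. (2022, 2024).

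Our main contribution is the lower bounds. They use the technique of hiding a sequence of random directions, familiar from parallel optimization (Nemirovski, 1994; Bubeck et al., 2019; Diakonikolas and Guzmán, 2020). Three further points need handling. First, the learner holds samples from the optimum, and these must not reveal the directions. Second, the standard construction falls short of the true rate by a logarithmic factor, which we recover by chaining copies of it through an unstable recursion. Third, parameters of very large norm can expose the hidden directions, which we prevent by adding the average of the hidden part of the instance to the base measure.

## 2 Overview of Results

Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. An *instance* consists of a finite set $\mathcal X$, features $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi(x)\|_q\le1$, a nonzero weight function $w:\mathcal X\to[0,\infty)$, and a parameter $\theta_*\in\Theta=\{\theta:\|\theta\|_p\le R\}$. We write

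$$P_\theta(x)=\frac{w(x)e^{\langle\theta,\phi(x)\rangle}}{Z(\theta)},\qquad P_*=P_{\theta_*}.$$

**Definition (Sampling learner).** A $(T,n)$-*learner* is a randomized algorithm that knows $\mathcal X,\phi,R$ and receives $n$ i.i.d. training points from $P_*$. In each of $T$ rounds it requests $n$ parameters in $\Theta$, not necessarily distinct, and then receives an independent sample from each requested model. Before each round, and after the last, it may adaptively evaluate $w$ at up to $n$ points. It outputs $\hat\theta\in\Theta$. An *unrestricted* learner may request and output any vectors in $\mathbb R^d$.

There is no limit on computation. The definition permits annealing within a round, and it permits NCE with any noise the learner can generate by itself. Throughout, logarithms are natural unless a base is shown, $n\ge2$, and $c,C$ denote positive absolute constants. We set

$$\rho=\frac{R}{\log n},\qquad \nu=\max\{p,2\},\qquad \alpha=\frac{\nu}{\nu+1},$$

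with $\alpha=1$ when $p=\infty$.

For the upper bound, let $\kappa=d^{|1/p-1/2|}$. Let $K_p=1$ for $p\ge2$, $K_p=1/(p-1)$ for $1<p<2$, and $K_1=2\log(3d)$. In the Euclidean case $\kappa=K_p=1$, so the dimension plays no role.

**Theorem 1 (Accelerated refitting).** *Let $R\ge1$, $\varepsilon\in(0,1]$, $\lambda=\log(6R/\varepsilon)$ and $n\ge(2K_p\kappa R/\varepsilon)^C$. There is a $(T,n)$-learner with*

$$T\le C K_p^{1/3}(\rho\lambda)^\alpha+C\lambda$$

*that on every instance achieves $\mathrm{KL}(P_*\|P_{\hat\theta})\le\varepsilon$ with probability at least $1-n^{-1/16}$. It samples from one model per round and never evaluates $w$.*

Our main result is a matching lower bound.

**Theorem 2 (Round lower bound).** *Let $p>1$, $n\ge R\ge C\log n$ and $d\ge R^{1+\max\{2,q\}}$. For every $(T,n)$-learner with*

$$T\le c\,(\rho\log\rho)^\alpha,$$

*there is an instance on which $\mathrm{TV}(P_*,P_{\hat\theta})\ge1-2/n$ with probability at least $1-1/n$.*

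The difficulty does not come from having to output a parameter. The proof shows that the learner fails to find even one point of a set that has $P_*$-probability at least $1-2/n$. The bound also survives if every sampled or evaluated point comes with its exact probability $P_*(x)$, as in distillation from a teacher.

**Theorem 3 (Unrestricted learners).** *Let $p\in[1,\infty]$, $n\ge R\ge C\log n$ and $d\ge R^3$. The conclusion of Theorem 2 holds for every unrestricted $(T,n)$-learner with $T\le c\rho^\alpha$. Moreover, the instance satisfies $\mathrm{KL}(P_*\|P_0)\le11\log n$.*

Here $P_0$ is the base model, with $\theta=0$. Thus polynomially many rounds can be necessary even when the initial KL divergence is logarithmic. In particular, no learner with polynomial batches can match the geometric contraction of the exact self-play update.

Let $T^\star$ be the least $T$ for which some $(T,n)$-learner achieves KL error $\varepsilon$ with probability $2/3$ on every instance.

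**Corollary 4 (Round complexity).** *Fix $p\in(1,\infty]$ and a constant $a$. Suppose that $R$ is large, $R^{1+\max\{2,q\}}\le d\le R^a$, $R^{-a}\le\varepsilon\le1$, and $C'\log R\le\log n\le R^{0.99}$. Then*

$$T^\star=\Theta\big((\rho\log\rho)^\alpha\big),$$

*where $C'$ and the implied constants depend only on $p$ and $a$. If $n$ is polynomial in $R$, this is $\Theta(R^\alpha)$.*

Indeed, in this range $\lambda=\Theta(\log\rho)$, and by Pinsker's inequality KL error at most $1$ implies TV error at most $1/\sqrt2$. For $p=2$, the corollary says that the batch size needed to finish in $T$ rounds is $\exp(\Theta(R\,T^{-3/2}\log T))$ in this range.

## 3 Accelerated refitting: Proof of Theorem 1

Let $\mu=\mathbb E_{P_*}\phi$ and

$$F(\theta)=\mathrm{KL}(P_*\|P_\theta)=\log Z(\theta)-\log Z(\theta_*)-\langle\theta-\theta_*,\mu\rangle .$$

This function is convex and nonnegative, with $F(\theta_*)=0$ and $F(0)\le2R$. In Section 3.1 we show that one round estimates $\nabla F$ on a ball of radius proportional to $\log n$. In Section 3.2 we define an iteration that only relies on gradients in such balls. Section 3.3 establishes a potential inequality, and Section 3.4 uses it to count rounds.

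### 3.1 Estimating the loss near a sampled model

Set $r=(\log n)/20$. The assumption on $n$ gives $r\ge1$. Let $\hat\mu$ be the mean of $\phi$ over the training points. Given fresh samples $x_1,\dots,x_n\sim P_y$, the Monte Carlo likelihood of Geyer and Thompson (1992) is the convex function

$$\hat F(\theta)=\log\Big(\frac1n\sum_{i=1}^n e^{\langle\theta-y,\phi(x_i)\rangle}\Big)-\langle\theta,\hat\mu\rangle .\tag{1}$$

**Lemma 5.** *For any $y$, possibly depending on the training points and on earlier rounds,*

$$\mathbb E\sup_{\|\theta-y\|_p\le r}\|\nabla\hat F(\theta)-\nabla F(\theta)\|_q\le18\kappa n^{-1/8}.$$

The proof is a symmetrization argument, given in Appendix A.

### 3.2 Constructing the iteration

For $p<\infty$, let $D=K_p(2R)^\nu$. Appendix B gives a differentiable convex function $\psi$ whose Bregman divergence $V(z,u)=\psi(u)-\psi(z)-\langle\nabla\psi(z),u-z\rangle$ satisfies

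$$V(z,u)\ge\|u-z\|_p^\nu,\qquad V(0,u)\le D\qquad(z,u\in\Theta).\tag{2}$$

For $p=\infty$, take $\psi=0$ and $D=1$. In all cases set

$$S=K_p^{1/3}(2R\lambda/r)^\alpha,\qquad\tau=\min\{1/2,\ \lambda/S\}.$$

Start from $\theta_0=z_0=0$ and $A_0=D/(2R)$. For $t=0,1,\dots$, perform the following round.

1. Draw $n$ samples from the model $y_t=(1-\tau)\theta_t+\tau z_t$, and form $\hat F$ as in (1).
2. Put $\bar A=A_t/(1-\tau)$. For $\gamma\in[0,1]$, let
$$z(\gamma)\in\arg\min_{z\in\Theta}\ \gamma\bar A\,\hat F\big((1-\tau)\theta_t+\tau z\big)+V(z_t,z).$$
3. If $\|z(1)-z_t\|_p\le r/\tau$, take $\gamma=1$ and call the step *full*. Otherwise, take $\gamma$ with $\|z(\gamma)-z_t\|_p=r/\tau$ and call the step *damped*.
4. Set
$$z_{t+1}=z(\gamma),\qquad a_t=\gamma\tau\bar A,\qquad A_{t+1}=A_t+a_t,\qquad\theta_{t+1}=\frac{A_t\theta_t+a_tz_{t+1}}{A_{t+1}}.$$

The learner stops once $A_t\ge3D/\varepsilon$, or after $T=\lceil4S+2\lambda\rceil$ rounds, and outputs $\theta_t$.

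Step 3 is well defined. For $p<\infty$, the objective is strictly convex in $z$ and jointly continuous in $(\gamma,z)$, and $\Theta$ is compact. Hence $z(\gamma)$ is unique and continuous, with $z(0)=z_t$. For $p=\infty$ we have $r/\tau\ge2R$, so every step is full. All iterates lie in $\Theta$ by convexity.

### 3.3 Bounding the potential

Let $e_t$ be the supremum in Lemma 5 for $y=y_t$, and let $\Phi_t=A_tF(\theta_t)+V(z_t,\theta_*)$.

**Lemma 6.** $\ \Phi_{t+1}\le\Phi_t-V(z_t,z_{t+1})+2Ra_te_t$.

*Proof.* Put $\tilde\theta=(1-\tau)\theta_t+\tau z_{t+1}$. Step 3 ensures $\|\tilde\theta-y_t\|_p\le r$. First-order optimality of $z_{t+1}$ gives

$$\begin{aligned}a_t\langle\nabla\hat F(\tilde\theta),z_{t+1}-\theta_*\rangle&\le\langle\nabla\psi(z_{t+1})-\nabla\psi(z_t),\theta_*-z_{t+1}\rangle\\&=V(z_t,\theta_*)-V(z_{t+1},\theta_*)-V(z_t,z_{t+1}).\end{aligned}\tag{3}$$

Replacing $\nabla\hat F$ by $\nabla F$ changes the left side by at most $2Ra_te_t$.

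Next, compare $\tilde\theta$ with $(1-\tau)\theta_t+\tau\theta_*$. Convexity and $F(\theta_*)=0$ give

$$F(\tilde\theta)\le(1-\tau)F(\theta_t)+\tau\langle\nabla F(\tilde\theta),z_{t+1}-\theta_*\rangle .$$

The update satisfies $A_{t+1}=(1-\gamma)A_t+\gamma\bar A$ and $A_{t+1}\theta_{t+1}=(1-\gamma)A_t\theta_t+\gamma\bar A\tilde\theta$. Therefore

$$\begin{aligned}A_{t+1}F(\theta_{t+1})&\le(1-\gamma)A_tF(\theta_t)+\gamma\bar AF(\tilde\theta)\\&\le A_tF(\theta_t)+a_t\langle\nabla F(\tilde\theta),z_{t+1}-\theta_*\rangle .\end{aligned}$$

Combining this with (3) proves the lemma. ∎

### 3.4 Putting things together

Since $r\ge1$, we have $T=O(K_pR^2/\varepsilon)$. By Lemma 5 and Markov's inequality, the probability that some round has $e_t>\varepsilon/(12R)$ is $O(K_p\kappa R^3\varepsilon^{-2}n^{-1/8})$. This is at most $n^{-1/16}$ when $C$ is large enough. Assume that no such round occurs.

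Let $t$ be the index at which the learner stops. A step at most doubles $A$, so $\sum_{i<t}a_i\le A_t\le6D/\varepsilon$. Also $\Phi_0\le2D$. Summing Lemma 6 yields

$$A_tF(\theta_t)+\sum_{i<t}V(z_i,z_{i+1})\le3D.\tag{4}$$

Damped steps occur only for $p<\infty$, and by (2) each contributes at least $(r/\tau)^\nu$ to the sum. Their number is thus at most

$$3D(\tau/r)^\nu\le3K_p(2R\lambda/r)^\nu S^{-\nu}=3S.$$

If all $T$ rounds are used, then at least $S+2\lambda\ge\lambda/\tau$ steps are full. Each multiplies $A$ by at least $e^\tau$, so $A_T\ge e^\lambda A_0=3D/\varepsilon$. Hence $A_t\ge3D/\varepsilon$ whichever way the learner stops, and (4) gives $F(\theta_t)\le\varepsilon$. Since $2R/r=40\rho$, the value of $T$ is as claimed. ∎

## 4 Proof of Theorem 2

The hard instance has a set $G$ that carries almost all of $P_*$, together with $N$ other points, which we call *levels*. A good parameter must suppress every level, but each round reveals at most one more of them. Section 4.1 reduces this claim to two conditions on the instance. Section 4.2 builds the instance, and Sections 4.3 and 4.4 finish verifying the conditions.

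Throughout Sections 4 and 5,

$$L=5\log n,\qquad\delta=n^{-4},\qquad\Sigma=\{\pm1\}^s.$$

The integers $s$ and $N$ will satisfy $s\ge R^2$ and $N\le R/24\le n/24$. Since $R\ge C\log n$, we have $2^{-s}\le\delta$.

### 4.1 One level per round

Draw $\sigma_1,\dots,\sigma_N$ and $g_1,\dots,g_{n^2}$ independently and uniformly from $\Sigma$. The space $\mathcal X$ is the disjoint union of the following parts.

- A part $\mathcal X_0$, possibly empty, on which $w$ is fixed.
- For $1\le j\le N$, the part $\mathcal X_j=\{j\}\times\Sigma^j$. Here $w$ vanishes except at $x_j=(j,\sigma_1,\dots,\sigma_j)$, where it takes a fixed value $\omega_j>0$.
- The part $\{*\}\times[n^2]\times\Sigma$, on which $\phi=0$. Here $w$ equals $n^{-2}$ on $G=\{(*,k,g_k):k\in[n^2]\}$ and vanishes elsewhere.

The feature map is fixed, and $\theta_*$ is a function of $\sigma$. The set $G$ contributes exactly $1$ to every $Z(\theta)$. Let $U_t=G\cup\{x_j:j>t\}$, and note that $P_\theta(U_t)$ does not depend on $g$.

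**Lemma 7.** *Suppose that:*

*(i) for every $\sigma$, we have $\theta_*\in\Theta$ and $P_*(G)\ge1-\delta$;*

*(ii) for every $t\in[N]$, every value of $\sigma_{<t}$, and every $\theta$ that the learner may use, $\mathbb E[P_\theta(U_t)\mid\sigma_{<t}]\le\delta$.*

*Then for every learner with $T<N$ rounds there is a choice of $(\sigma,g)$ for which, with probability at least $1-1/n$, the following both hold: $\mathrm{TV}(P_*,P_{\hat\theta})\ge1-2/n$, and the learner never receives or evaluates a point of $G$ outside its training set.*

*Proof.* We compare the real run with a simulated run, defined as follows.

- Training points are drawn from $P_*$ conditioned on $G$, which is the uniform law on $G$.
- In round $t$, a request $\theta$ is answered from $P_\theta$ conditioned on the complement of $U_t$. This law depends only on $\theta$ and $\sigma_{\le t}$.
- After $t$ rounds, evaluations of $w$ are answered correctly on $\mathcal X_0\cup\dots\cup\mathcal X_t$ and at training points. All other evaluations return $0$.

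In the simulated run, everything up to and including the choice of requests for round $t+1$ is a function of $\sigma_{\le t}$, the training points and independent randomness. Given these, $\sigma_{>t}$ is uniform, and so is every $g_k$ whose index $k$ is absent from the training set.

Fix the instance, and couple the two runs optimally, one answer at a time, for as long as they agree. A training point causes a disagreement with probability at most $\delta$, by (i). A request $\theta$ in round $t$ does so with probability $P_\theta(U_t)$. An evaluation does so only if its simulated answer is wrong. The probability of any disagreement is at most the expected sum of these quantities along the simulated run.

Now average over $(\sigma,g)$. By (ii), each request contributes at most $\delta$. A wrong evaluation after $t$ rounds requires guessing $\sigma_{t+1}$ or an unseen $g_k$, so each evaluation contributes at most $2^{-s}\le\delta$. The runs therefore differ with probability at most $2n(T+1)\delta\le2n^{-2}$.

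Applying (ii) with $t=T+1$ to the simulated output gives $\mathbb E P_{\hat\theta}(G)\le\delta$. Thus $P_{\hat\theta}(G)>1/n$ with probability at most $n^{-3}$. If neither bad event occurs, then $\mathrm{TV}(P_*,P_{\hat\theta})\ge1-\delta-1/n$, and no new point of $G$ was received or evaluated. The total failure probability is at most $1/n$ on average over $(\sigma,g)$, and hence for some fixed choice. ∎

The training set has $P_*$-mass at most $1/n$ within $G$. The points of $G$ that the learner never finds therefore have mass at least $1-2/n$, as claimed in Section 2.

### 4.2 Constructing the hard instance

We turn the signs $\sigma_j$ into directions using the following lemma, proved in Appendix C.

**Lemma 8.** *If $d\ge2Ns$, there are linear maps $v_j,v_j^\dagger:\mathbb R^s\to\mathbb R^d$, $j\in[N]$, such that for all $\xi,\xi',\xi_1,\dots,\xi_N\in\Sigma$:*

*(a) $\|v_j(\xi)\|_q=1/3$;*

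*(b) $\langle v_i^\dagger(\xi),v_j(\xi')\rangle=\mathbf 1\{i=j\}\,\langle\xi,\xi'\rangle/s$;*

*(c) $\|\sum_ju_jv_j^\dagger(\xi_j)\|_p\le3\|u\|_\nu$ for every $u\in\mathbb R^N$;*

*(d) for $\theta\in\Theta$, the linear form $\xi\mapsto\langle\theta,v_j(\xi)\rangle$ has Euclidean norm at most $\frac13Rs^{-1/\max\{2,q\}}$.*

Take $s=\lceil R^{\max\{2,q\}}\rceil$ and $\mathcal X_0=\emptyset$. Let $\rho'=R/(24L)=\rho/120$. Let $B$ be the largest positive integer with

$$(B2^B)^{1/\alpha}\le\rho'B.\tag{5}$$

It exists when $\rho'\ge4$. Set $m=2^B$, $N=mB$ and $h=3mL$. Then (5) is equivalent to

$$24mLN^{1/\nu}\le R.\tag{6}$$

In particular, $m\le\rho'$ and $B\le\log_2n\le L$. So $N\le R/24$ and $2Ns\le d$.

Split the levels into $B$ blocks of length $m$, writing $j=(b-1)m+i$ with $b\in[B]$ and $i\in[m]$. Define

$$\phi(j,\xi_1,\dots,\xi_j)=\begin{cases}-v_j(\xi_j),&b=1,\\2v_{(b-1)m}(\xi_{(b-1)m})-v_j(\xi_j),&b\ge2,\end{cases}\qquad\log\omega_j=\begin{cases}2h-3iL,&b=1,\\-3iL,&b\ge2.\end{cases}$$

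By Lemma 8(a), $\|\phi\|_q\le1$. For a parameter $\theta$, write $u_j=\langle\theta,v_j(\sigma_j)\rangle$, with the convention $u_0=h$. Then

$$Z(\theta)=1+\sum_{j=1}^Ne^{E_j},\qquad E_j=2u_{(b-1)m}-u_j-3iL.\tag{7}$$

Each block is a staircase of the kind used by Nemirovski (1994), and its last coordinate sets the height of the next block. When $E_{bm}=0$, the heights obey $u_{bm}=2u_{(b-1)m}-h$. This recursion has an unstable fixed point at $h$, and an error of order $L$ takes about $\log_2m$ blocks to grow to order $h$. We thus obtain $m\log_2m$ levels while keeping every coordinate of order $h$.

To define the target, set $u_0^*=h$ and $u_j^*=2u^*_{(b-1)m}-3iL+L$. By induction, $u^*_{bm}=h+(2^b-1)L\le4mL$, and so $0\le u_j^*\le8mL$ for all $j$. Let

$$\theta_*=\sum_{j=1}^Nu_j^*\,v_j^\dagger(\sigma_j).$$

Lemma 8(c) and (6) give $\theta_*\in\Theta$. By Lemma 8(b), every $E_j$ equals $-L$ at $\theta_*$. Hence $P_*(G)=1/(1+Ne^{-L})\ge1-\delta$, which is condition (i).

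### 4.3 Bounding the mass of the unseen levels

**Lemma 9.** *Let $t\in[N]$. If $|u_j|\le L$ for all $j\ge t$, then $P_\theta(U_t)\le Ne^{-L}$.*

*Proof.* Let $b$ be the block containing $t$, and let $E=\max_{j\le t}E_j$.

We first show that $E\ge L$. Suppose not. Since $3iL\le h$, equation (7) gives

$$u_j>2u_{(b'-1)m}-h-L$$

for every $j\le t$, where $b'$ is the block containing $j$. Starting from $u_0=h$, induction gives $u_{b'm}\ge h-(2^{b'}-1)L$ for all $b'<b$. One more application gives

$$u_t>h-(2^b-1)L\ge3mL-(m-1)L>L,$$

which contradicts the hypothesis.

Now let $j>t$. If $j$ lies in block $b$, then

$$E_t-E_j=u_j-u_t+3(j-t)L\ge L.$$

If $j$ lies in a later block $b'$, then $(b'-1)m\ge t$, so $E_j\le2L+L-3L=0\le E-L$.

Thus $G$ and each of the $N-t$ later levels contribute at most $e^{E-L}$ to $Z(\theta)$, while $Z(\theta)\ge e^E$. ∎

### 4.4 Putting things together

Fix $t$, $\sigma_{<t}$ and $\theta\in\Theta$. By Lemma 8(d), each $u_j$ with $j\ge t$ is a sum of independent signs whose coefficient vector has Euclidean norm at most $1/3$. Hoeffding's inequality gives

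$$\Pr[|u_j|>L]\le2e^{-9L^2/2}\le e^{-L}.$$

A union bound and Lemma 9 yield $\mathbb E[P_\theta(U_t)\mid\sigma_{<t}]\le2Ne^{-L}\le\delta$. This is condition (ii), so Lemma 7 applies whenever $T<N$.

It remains to bound $N$ from below. Since $B+1$ violates (5),

$$\big((B+1)2^{B+1}\big)^{1/\alpha}>\rho'(B+1).$$

As $1/\alpha\le2$, this implies $\rho'<(B+1)4^{B+1}\le8^{B+1}$. Consequently

$$N\ge\tfrac14(B+1)2^{B+1}>\tfrac14(\rho'\log_8\rho')^\alpha\ge c(\rho\log\rho)^\alpha,$$

which proves Theorem 2. ∎

In this instance, $P_*(x)$ is determined by the part of $\mathcal X$ that contains $x$ and by whether $w(x)>0$. The learner can therefore compute it at every sampled or evaluated point. This justifies the remark on distillation in Section 2.

## 5 Proof of Theorem 3

For a parameter of unbounded norm, the hidden coordinates $u_j$ need not be small, and Lemma 9 no longer applies. We instead use $\mathcal X_0$ to hold a heavier copy of each level after the first, averaged over the hidden signs. A parameter that makes a hidden level heavy on average makes its copy heavier still. The copies serve the same purpose as the wall function of Bubeck et al. (2019).

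### 5.1 Constructing the hard instance

Take $s=\lceil R^2\rceil$ and $N=\lfloor(R/(27L))^\alpha\rfloor$. For $C$ large enough, $2\le N\le R/24$ and $2Ns\le d$. Define the levels by

$$\begin{aligned}\phi(1,\xi_1)&=-\frac{v_1(\xi_1)}{3N},&\omega_1&=e^{2L},\\ \phi(j,\xi_1,\dots,\xi_j)&=v_{j-1}(\xi_{j-1})-v_j(\xi_j),&\omega_j&=e^{-2L}\qquad(j\ge2).\end{aligned}$$

For each $2\le j\le N$ and $\xi,\xi'\in\Sigma$, put a point in $\mathcal X_0$ with feature $v_{j-1}(\xi)-v_j(\xi')$ and weight $e^{-L}4^{-s}$.

Let $M_j=\mathbb E_\xi\, e^{\langle\theta,v_j(\xi)\rangle}$ for uniform $\xi\in\Sigma$. This quantity does not depend on $\sigma$. By symmetry it is unchanged when the exponent is negated, and it is at least $1$. With $u_j=\langle\theta,v_j(\sigma_j)\rangle$ as before,

$$Z(\theta)=1+\sum_{j=1}^Ne^{E_j}+e^{-L}\sum_{j=2}^NM_{j-1}M_j,\tag{8}$$

where

$$E_1=2L-\frac{u_1}{3N},\qquad E_j=u_{j-1}-u_j-2L\quad(j\ge2).$$

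Set $\theta_*=9NL\sum_jv_j^\dagger(\sigma_j)$. By Lemma 8(c), $\|\theta_*\|_p\le27LN^{1/\alpha}\le R$. At $\theta_*$ we have $E_1=-L$ and $E_j=-2L$ for $j\ge2$. By Lemma 8(b) and $9NL\le\sqrt s$,

$$M_j=\cosh(9NL/s)^s\le\exp\big((9NL)^2/(2s)\big)\le e^{1/2}.$$

So $Z(\theta_*)\le1+4Ne^{-L}\le1+\delta$, which gives condition (i) of Lemma 7.

### 5.2 Bounding the mass of the unseen levels

Fix $t$, $\sigma_{<t}$ and an arbitrary $\theta\in\mathbb R^d$. All expectations below are over $\sigma_{\ge t}$.

For $j>t$, the signs $\sigma_{j-1}$ and $\sigma_j$ are independent and uniform. Keeping only the copy of level $j$ in (8), we get

$$\mathbb E\,P_\theta(x_j)\le\frac{\mathbb E\,e^{E_j}}{e^{-L}M_{j-1}M_j}=e^{-L}.$$

Next we bound $P_\theta(G)=1/Z(\theta)$. If $M_t\ge e^{2L}$, the last sum in (8) already gives $Z(\theta)\ge e^L$. Otherwise, Markov's inequality gives $u_t\le3L$ with probability at least $1-e^{-L}$. On that event, $E_j\ge L$ for some $j\le t$. For if not, then $u_1>3NL$ and $u_j>u_{j-1}-3L$ for $2\le j\le t$, which forces $u_t>3L$.

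In both cases $\mathbb E P_\theta(G)\le2e^{-L}$. Hence $\mathbb E P_\theta(U_t)\le(N+1)e^{-L}\le\delta$, which is condition (ii).

### 5.3 Putting things together

Lemma 7 now applies to every unrestricted learner with $T<N$, and $N>c\rho^\alpha$ for a small enough $c$. Finally, $\phi$ vanishes on $G$, $Z(\theta_*)\ge1$, and $Z(0)\le e^{2L}+2$. Therefore

$$\mathrm{KL}(P_*\|P_0)=\mathbb E_{P_*}\langle\theta_*,\phi\rangle+\log\frac{Z(0)}{Z(\theta_*)}\le R\delta+\log(e^{2L}+2)\le11\log n.$$

This proves Theorem 3. ∎

## 6 Conclusion

Estimating a partition function takes one round of sampling, whereas fitting a high-dimensional log-linear model can take polynomially many. We determined the number up to constant factors for every $\ell_p$ constraint with $p>1$. Larger batches help only through their logarithm, and sampling many models of the class at once gives no worst-case advantage over sampling one.

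A logarithmic gap remains for $p=1$ and for unrestricted learners. Our lower bounds also require the dimension to be polynomially larger than $R$. In low dimension, cutting-plane methods are an alternative (Singh and Vishnoi, 2014), and the joint dependence on $d$ and $R$ is open.

## Appendix A: Proof of Lemma 5

Let $Y_1,\dots,Y_n$ be independent copies of either $\phi(x)-\mathbb E\phi(x)$ or $\phi(x)$ times an independent random sign. Then

$$\mathbb E\Big\|\frac1n\sum_iY_i\Big\|_q\le\frac\kappa{\sqrt n}.\tag{9}$$

To see this, compute the second moment of the Euclidean norm. For $q\le2$, use $\|\cdot\|_q\le\kappa\|\cdot\|_2$ and $\|\phi\|_2\le1$. For $q\ge2$, use $\|\cdot\|_q\le\|\cdot\|_2$ and $\|\phi\|_2\le\kappa$.

Condition on $y$. Let $\Lambda(\zeta)=\log\mathbb E_{P_y}e^{\langle\zeta,\phi\rangle}$, and let $\hat\Lambda$ be its empirical version. Then

$$\nabla\hat F(\theta)-\nabla F(\theta)=\nabla\hat\Lambda(\theta-y)-\nabla\Lambda(\theta-y)-(\hat\mu-\mu).$$

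We use two standard facts (Ledoux and Talagrand, 1991). The expected uniform deviation of empirical means is at most twice the Rademacher average, taken with absolute values. Composing with an $H$-Lipschitz function that vanishes at $0$ multiplies that average by at most $2H$. Apply these to $t\mapsto e^t-1$ on $[-2r,2r]$. Together with (9), they give

$$\mathbb E\sup_{\|\zeta\|_p\le2r}\big|e^{\hat\Lambda(\zeta)}-e^{\Lambda(\zeta)}\big|\le\frac{8re^{2r}\kappa}{\sqrt n}.$$

Both exponentials are at least $e^{-2r}$. So $\Delta=\sup_{\|\zeta\|_p\le2r}|\hat\Lambda(\zeta)-\Lambda(\zeta)|$ satisfies

$$\mathbb E\Delta\le\frac{8re^{4r}\kappa}{\sqrt n}\le\frac{8e^{5r}\kappa}{\sqrt n}=8\kappa n^{-1/4}.$$

Let $\|\zeta\|_p\le r$, $\|u\|_p=1$ and $\eta=n^{-1/8}\le r$. The second derivative of $\Lambda$ along $u$ is a variance of $\langle u,\phi\rangle$, so it is at most $1$. Since $\hat\Lambda$ is convex,

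$$\langle\nabla\hat\Lambda(\zeta),u\rangle\le\frac{\hat\Lambda(\zeta+\eta u)-\hat\Lambda(\zeta)}\eta\le\langle\nabla\Lambda(\zeta),u\rangle+\frac\eta2+\frac{2\Delta}\eta .$$

Take the supremum over $u$ and $\zeta$, take expectations, and bound $\mathbb E\|\hat\mu-\mu\|_q$ by (9). The total is at most $(\tfrac12+16\kappa)n^{-1/8}+\kappa n^{-1/2}\le18\kappa n^{-1/8}$. ∎

## Appendix B: Regularizers for Equation (2)

In each case below, $\psi$ and $\nabla\psi$ vanish at $0$, so $V(0,u)=\psi(u)$.

For $2\le p<\infty$, take $\psi(u)=2^p\|u\|_p^p$. Apply the scalar inequality

$$(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$$

to each coordinate and integrate along the segment from $z$ to $u$. This gives $V(z,u)\ge4\|u-z\|_p^p$. On $\Theta$, we have $\psi\le(2R)^p$.

For $1<p<2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). So $\psi(u)=\|u\|_p^2/(p-1)$ satisfies (2).

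For $p=1$, put $p'=1+1/\log(3d)$, so that $\|u\|_{p'}\le\|u\|_1\le e\|u\|_{p'}$. By the previous case, $\psi(u)=e^2\log(3d)\|u\|_{p'}^2$ satisfies (2).

## Appendix C: Proof of Lemma 8

Coordinates that are not used below are set to zero.

**The case $p\ge2$.** Identify $\mathbb R^{Ns}$ with $\mathbb R^N\otimes\mathbb R^s$, let $\mathbf e_j$ be the standard basis of $\mathbb R^N$, and set

$$v_j(\xi)=\tfrac13s^{-1/q}\,\mathbf e_j\otimes\xi,\qquad v_j^\dagger(\xi)=3s^{-1/p}\,\mathbf e_j\otimes\xi .$$

Parts (a)–(c) follow from disjointness of supports and $1/p+1/q=1$. For (d), the $j$-th group of coordinates of $\theta$ has Euclidean norm at most $s^{1/2-1/p}R$. Multiplying by $\frac13s^{-1/q}$ gives $\frac13Rs^{-1/2}$.

**The case $p<2$.** Let $N'\in[N,2N)$ be a power of two, and put $d_0=N's$. Let $H_1,\dots,H_N\in\{\pm1\}^{N'}$ be distinct rows of a Hadamard matrix, and set

$$v_j(\xi)=\tfrac13d_0^{-1/q}\,H_j\otimes\xi,\qquad v_j^\dagger(\xi)=3d_0^{-1/p}\,H_j\otimes\xi .$$

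Part (a) is immediate, and (b) follows from orthogonality of the rows. For (c), orthogonality gives

$$\Big\|\sum_ju_jv_j^\dagger(\xi_j)\Big\|_p\le d_0^{1/p-1/2}\cdot3d_0^{-1/p}\sqrt{d_0}\,\|u\|_2=3\|u\|_2 .$$

For (d), view $\theta$ as a matrix with columns $\theta^{(1)},\dots,\theta^{(s)}\in\mathbb R^{N'}$. The coefficient of $\xi_l$ is $\beta_l=\frac13d_0^{-1/q}\langle H_j,\theta^{(l)}\rangle$. By Hölder's inequality, $|\beta_l|\le\frac13s^{-1/q}\|\theta^{(l)}\|_p$. Hence $\|\beta\|_2\le\|\beta\|_p\le\frac13Rs^{-1/q}$. ∎
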